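# Counting the arcs of constrained steepest descent curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under inequality constraints, a steepest descent curve starts a new arc whenever its active set changes. We bound the number of these arcs.

Suppose that the data are real analytic, and that the constraints either are affine or have linearly independent active gradients. We show that the number of arcs per unit of time is then bounded, uniformly on compact sets. This holds for every analytic vector field, so the corresponding projected dynamical systems have no Zeno trajectories. Under the same assumptions, a steepest descent curve that converges to a point satisfying the second-order sufficient conditions has finitely many arcs in all, without strict complementarity.

For a quadratic objective on a polytope we need neither convexity nor any nondegeneracy. The total number of arcs is bounded independently of the starting point, by $2^{\mathrm{poly}(L)}$ for rational data of size $L$. As a consequence, the flow is definable in the real exponential field. If Schanuel's conjecture holds, it is decidable for rational data whether the curve converges to a local minimizer.

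**Key words.** gradient flows – active sets – zigzagging – Zeno behavior – nonconvex quadratic programming

## 1. Introduction

We study the steepest descent curves of problems of the form

$$\begin{array}{rl}\min_x & f(x)\\ \text{s.t.} & c(x)=0\\ & s(x)\ge 0,\end{array}\tag{1}$$

where $x\in\mathbb R^n$ and $s$ has $m$ components. The velocity of such a curve is the projection of $-\nabla f$ onto the tangent cone of the feasible set $\Omega$.

The use of gradient flows as search paths goes back to Courant [10]; see also Behrman [2]. Moguerza and Prieto [17] regard the steepest descent curve as the natural path along which to combine search directions, but set it aside because of its cost. They use instead the flow of a quadratic model on a subspace, which is given by a matrix exponential, and they scale back the points that violate the bounds.

The true constrained curve behaves differently. It slides along a constraint, leaves it, and may come back to it. When $f$ is quadratic and the constraints are affine, each of these arcs is given by the closed formula of [17]. We ask whether finitely many arcs make up the whole curve, and how many are needed. This is the continuous counterpart of the zigzagging problem for feasible direction methods, see Wolfe [27].

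For a linear program the answer is classical. The speed decreases at every breakpoint, so there are at most $2^m$ segments, and Morin, Prabhu and Zhang [18] showed that exponentially many can occur. For a nonlinear objective the velocity is no longer determined by the active set, and this argument fails. Changes of the active set might accumulate at a finite time, which is known as Zeno behavior, or they might go on forever.

Concerning the first possibility, van der Schaft and Schumacher [20] and Heemels et al. [13] continue trajectories with analytic data forward by smooth arcs. This does not prevent the breakpoints from accumulating. Zeno behavior has been excluded for piecewise analytic and piecewise affine systems with a Lipschitz right-hand side; see Sussmann [24], Shen and Pang [23], Camlibel et al. [8] and Shen [22], and also [9] for special complementarity systems. Our right-hand side is discontinuous on the boundary of $\Omega$.

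Concerning the second possibility, the identification theory of gradient projection methods [6, 7] fixes the constraints that have positive multipliers, but not those with zero multipliers. Complexity results such as [4, 12] deal with finding some stationary point, which need not be the one reached by the curve.

We assume analytic data, and constraints that are affine or have independent active gradients. We prove three results, which to our knowledge are new.

- On a compact set, the number of arcs per unit of time is uniformly bounded. This is true for any analytic vector field in place of $-\nabla f$ (Theorem 1).
- A steepest descent curve that converges exponentially fast, or to a point satisfying the second-order sufficient conditions, has finitely many arcs on $[0,\infty)$. Zero multipliers are allowed (Theorem 2).
- For any quadratic function on a polytope, the number of arcs on $[0,\infty)$ is bounded uniformly in the starting point. For rational data the bound is exponential in a polynomial of their size (Theorem 3).

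The proofs count only *rounds*, that is, time intervals in which every constraint under consideration changes its status. We show that few rounds fit into an interval on which the force has an almost constant direction. We then control that direction through the successive Lie derivatives of the constraints.

Several tools are borrowed. Induction on the number of walls is familiar from collision bounds for billiards [5]. Chains of Lie derivatives are used to count switches and zeros in [19, 24]. The rescaled energies of Section 3 are in the spirit of Weiss [25] and of Kurdyka, Mostowski and Parusiński [15].

Section 2 introduces the definitions and reduces arcs to rounds. Section 3 studies motion in a polyhedral cone. Section 4 proves the three theorems, and Section 5 gives consequences and examples.

## 2. Trajectories, arcs and rounds

### 2.1. The assumptions

Let $F$ be a vector field on $\mathbb R^n$. We assume the following throughout.

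*A.1* The functions $f$, $c$, $s$ and $F$ are real analytic.

*A.2* Either $c$ and $s$ are affine, or at each point of $\Omega$ the gradients of the components of $c$ and of the active $s_i$ are linearly independent.

A *trajectory* is a locally Lipschitz curve $x(t)\in\Omega$ such that, for almost every $t$, there are multipliers satisfying

$$\dot x=F(x)+\nabla c(x)^T\lambda+\sum_i\nu_i\nabla s_i(x),\qquad \nu_i\ge0,\quad \nu_is_i(x)=0.\tag{2}$$

This is the projected dynamical system [11] defined by $F$. For $F=-\nabla f$ we call the trajectory a *steepest descent curve*. Relations that involve time derivatives are understood almost everywhere.

Let $S=\{i:s_i(x)=0\}$ be the active set. Let $\Pi_S$ be the orthogonal projector onto the common null space of $\nabla c(x)$ and the $\nabla s_i(x)^T$, $i\in S$. If $s_i(x(t))=0$, then this function of $t$ is at a minimum and its derivative vanishes. Hence

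$$\dot x=\Pi_SF(x).\tag{3}$$

An *arc* is a maximal time interval, possibly a single instant, on which $S$ is constant.

The letter $C$ denotes constants $C\ge1$ that may change from line to line.

### 2.2. Rounds

Let $E$ and $I$ be disjoint subsets of $\{1,\dots,m\}$. An interval $T$ has *type* $(E,I)$ if the constraints in $E$ are active throughout $T$ and those outside $E\cup I$ are inactive throughout $T$.

For $I\ne\emptyset$, a *round* is a compact subinterval of $T$ in which every constraint of $I$ is active at some instant and inactive at another. "At most $R$ rounds" always means at most $R$ pairwise disjoint rounds. We will often use the following observation: if $T$ is partitioned into $N$ intervals with at most $R$ rounds each, then $T$ has at most $N(R+1)$ rounds.

**Lemma 1.** *Consider a trajectory on a bounded interval. Suppose that every subinterval of any type $(E,I)$ with $I\neq\emptyset$ has at most $R$ rounds. Then the trajectory has at most $(4R+3)^m$ arcs.*

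*Proof.* Let $T$ have type $(E,I)$ with $I\ne\emptyset$, and set $t_0=\inf T$. As long as $t_j<\sup T$, let $t_{j+1}$ be the largest $t\le\sup T$ such that $(t_j,t)$ contains no round. We have $t_{j+1}>t_j$, since otherwise infinitely many disjoint rounds would accumulate at $t_j$.

Each $(t_j,t_{j+2})$ contains a round, so the process stops after at most $2R+1$ steps. Counting the endpoints separately, $T$ is partitioned into at most $4R+3$ intervals without rounds. On each of them some $i\in I$ is always active or always inactive, so it has a type with a smaller set $I$. The result follows by induction, starting from the type $(\emptyset,\{1,\dots,m\})$. □

### 2.3. Aligned functions

A vector function $y$ is *$\eta$-aligned* on an interval if there is a unit vector $e$, its *axis*, such that $\big\|y-\|y\|e\big\|\le\eta\|y\|$ on that interval. The function is allowed to vanish.

**Lemma 2.**

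*(a) If $y$ is $\eta$-aligned and $\|\tilde y-y\|\le\delta\max(\|y\|,\|\tilde y\|)$ with $\delta<1$, then $\tilde y$ is $(\eta+2\delta)$-aligned. If the values of $y$ lie in a subspace on which a linear map $B$ is injective with condition number $\kappa$, then $By$ is $4\kappa\eta$-aligned.*

*(b) If $y=(y_1,y_2)$ is $\eta$-aligned with axis $(e_1,e_2)$, then $\big|\|y_1\|-\|e_1\|\|y\|\big|\le\eta\|y\|$. If also $\|e_1\|>\eta$, then $y_1$ is $2\eta/\|e_1\|$-aligned.*

*(c) If $\|\dot y\|\le C\|y\|$, then $y$ vanishes identically or nowhere, and it is $\eta$-aligned on every interval of duration $\eta/C$.*

*(d) Let $y$ be Lipschitz on a bounded interval, and let $\dot y$ be $\eta$-aligned with $\eta\le1/4$. Then the interval splits into at most $2+\pi/\eta$ intervals on which $y$ is $5\eta$-aligned.*

*Proof.* The directions of two nonzero vectors $y,\tilde y$ differ by at most $2\|y-\tilde y\|/\max(\|y\|,\|\tilde y\|)$. This gives (a) and (b). Part (c) follows from Gronwall's inequality and the fact that $y/\|y\|$ has speed at most $C$.

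For (d), extend $y$ to the closed interval and let $t_0$ minimize $\|y\|$. Let $e$ be the axis of $\dot y$. The alignment condition defines a convex cone, so one of $\pm(y(t)-y(t_0))$ belongs to it. The function $\sigma(t)=e^T(y(t)-y(t_0))$ is nondecreasing, and

$$\|y(t)-y(t_0)-\sigma(t)e\|\le\eta\|y(t)-y(t_0)\|\le2\eta\|y(t)\|.$$

The straight line $\sigma\mapsto y(t_0)+\sigma e$ splits into at most $2+\pi/\eta$ parts that are $\eta$-aligned. Now apply (a). □

## 3. Motion in a polyhedral cone

Let $K=\{w\in W:a_i^Tw\ge0,\ i=1,\dots,k\}$ be a cone in a Euclidean space $W$. We say that a locally Lipschitz curve $w(t)\in K$ is *driven by* $g(t)$ if

$$\dot w=g+\sum_i\nu_ia_i,\qquad\nu_i\ge0,\quad\nu_ia_i^Tw=0.$$

With $S$ and $\Pi_S$ defined as before, such a curve satisfies

$$w=\Pi_Sw,\qquad\dot w=\Pi_Sg,\qquad\dot w^T(\bar w-w)\ge g^T(\bar w-w)\quad\text{for all }\bar w\in K.\tag{4}$$

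Rounds refer here to all $k$ constraints.

### 3.1. A force of almost constant direction

Let $K_J=\{w\in K:a_i^Tw=0,\ i\in J\}$. By Hoffman's error bound [14], there is $\kappa\ge1$ such that

$$\operatorname{dist}(w,K_J)\le\kappa\max_{i\in J}a_i^Tw\qquad\text{for all } w\in K,\ J\ne\emptyset.\tag{5}$$

**Lemma 3.** *Let the $a_i$ be unit vectors that span $W$. Put $\Lambda=2^{2k+10}\kappa^2$ and $\eta_0=\Lambda^{-k-3}$. If $w$ is driven by an $\eta_0$-aligned force $g$ on an interval $T$, then $T$ has at most $\Lambda^{k+5}$ rounds.*

*Proof.* Let $e$ be the axis of $g$ and let $\gamma=\|g\|$. If $v$ is the projection of $e$ onto $K$, then

$$e=v-\sum_i\beta_ia_i,\qquad \beta_i\ge0,\qquad v^Te=\|v\|^2.$$

Consider the $k+2$ ranges $(\varepsilon,\Lambda\varepsilon]$ with $\varepsilon=\eta_0\Lambda^j$, $0\le j\le k+1$. One of them contains none of the numbers $\|v\|,\beta_1,\dots,\beta_k$. Fix this $\varepsilon$, and put $\sigma=\Lambda\varepsilon/(2\kappa)$. Then $\|g-\gamma e\|\le\varepsilon\gamma$, $\varepsilon\le\Lambda^{-2}$ and $\sigma\ge(k+2)\varepsilon$.

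We first show that, outside one subinterval without rounds,

$$w\ne0\qquad\text{and}\qquad\|\dot w\|\ge\sigma\gamma.\tag{6}$$

Suppose that $\|v\|>\Lambda\varepsilon$. Taking $\bar w=w+v$ in (4) gives

$$v^T\dot w\ge\gamma\|v\|(\|v\|-\varepsilon)\ge\sigma\gamma\|v\|.$$

This proves the bound on the speed. It also shows that $\gamma=0$, and hence $\dot w=0$, between any two zeros of $w$. The zeros of $w$ therefore form an interval, and this interval has no rounds.

Suppose now that $\|v\|\le\varepsilon$. Let $J=\{i:\beta_i>\Lambda\varepsilon\}$, $b=\sum_{i\in J}\beta_ia_i$ and $\phi=b^Tw\ge0$. We have $\|e+b\|\le(k+1)\varepsilon<1$. Hence $J\ne\emptyset$ and $\|g+\gamma b\|\le\sigma\gamma$.

Where $\phi>0$, let $w+d$ be the point of $K_J$ closest to $w$. By (5), $-b^Td=\phi\ge2\sigma\|d\|$. Then (4) gives $\dot w^Td\ge\sigma\gamma\|d\|$, so (6) holds. At these times we also have

$$\gamma\dot\phi\le-g^T\dot w+\sigma\gamma\|\dot w\|=-\|\dot w\|^2+\sigma\gamma\|\dot w\|\le0.$$

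Since $\dot w=0$ when $\gamma=0$, the function $\phi$ is nonincreasing. Once it vanishes, the constraints in $J$ remain active and there are no more rounds.

It remains to count the rounds in each of at most two intervals on which (6) holds. Define

$$\theta=w/\|w\|,\qquad\psi=e^T\theta,\qquad e_S=\Pi_Se,\qquad p=e_S-\psi\theta.$$

From (4) we obtain

$$\|p\|^2=\|e_S\|^2-\psi^2,\qquad\dot\psi=p^T\dot\theta,\qquad\big\|\|w\|\dot\theta-\gamma p\big\|\le\varepsilon\gamma.$$

If $\gamma=0$ then $\dot\theta=0$. Otherwise (6) gives $\|e_S\|\ge\sigma-\varepsilon\ge\sigma/2$, and

$$\dot\psi\ge\tfrac13\|p\|\|\dot\theta\|\qquad\text{whenever }\|p\|\ge2\varepsilon.\tag{7}$$

If instead $\|p\|<2\varepsilon$, then $0\le\|e_S\|-|\psi|\le8\varepsilon^2/\sigma$.

Let $\delta=2^{-k-4}/\kappa$, so that $\sigma\delta=2^{k+5}\varepsilon$. We have shown that $\dot\psi\ge0$ unless $\psi$ lies in a fixed finite union of intervals $\mathcal B$, of measure at most $2^{k+4}\varepsilon^2/\sigma\le\sigma\delta^2/24$. Consequently

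$$\chi(t)=\operatorname{meas}\big([-1,\psi(t)]\setminus\mathcal B\big)$$

is nondecreasing, with values in $[0,2]$.

Consider a round. At its first instant, (5) with $J=\{1,\dots,k\}$ gives an index $i$ such that $a_i^T\theta\ge1/\kappa$. Later in the round $a_i^T\theta=0$. There are at most $2^{k+1}$ numbers of the form $\pm a_i^Te_S/\|e_S\|$, so some open subinterval of $[0,1/\kappa]$ of length $3\delta$ avoids all of them.

While $a_i^T\theta$ crosses the middle third of this subinterval, $\theta$ stays at distance at least $\delta$ from every $\pm e_S/\|e_S\|$. Thus $\|p\|\ge\|e_S\|\delta/\sqrt2\ge\sigma\delta/4\ge2\varepsilon$ whenever $\gamma>0$. By (7), $\psi$ gains at least $\sigma\delta^2/12$ during the crossing, and $\chi$ gains at least $\sigma\delta^2/24$.

Each of the two intervals therefore has at most $48/(\sigma\delta^2)\le12\Lambda^{k+4}$ rounds, and the bound follows. □

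### 3.2. Quadratic potentials

Let $H$ be symmetric, and let $H_S$ denote $\Pi_SH\Pi_S$ acting on the range of $\Pi_S$.

**Lemma 4.** *Let $w$ be driven by $-Hw$. Then either $w\equiv0$, or $w$ never vanishes and $\theta=w/\|w\|$ has length at most $2^{k-1}\pi\dim W$.*

*Proof.* The alternative follows from Lemma 2(c). Put $\rho=\theta^TH\theta$. By (4),

$$\dot\theta=-(H_S-\rho)\theta,\qquad \dot\rho=-2\|\dot\theta\|^2.$$

Let $\Sigma$ be the set of all eigenvalues of all the $H_S$. It has at most $2^k\dim W$ elements, and $\rho$ lies in its convex hull. We have $\dot\theta=0$ for almost all times at which $\rho\in\Sigma$.

If $\rho$ lies between consecutive elements $\mu<\mu'$ of $\Sigma$, then $(H_S-\mu)(H_S-\mu')$ is positive semidefinite. This yields Temple's inequality $\|\dot\theta\|^2\ge(\rho-\mu)(\mu'-\rho)$. The length travelled while $\rho$ is in this gap is at most

$$\int_\mu^{\mu'}\frac{d\rho}{2\sqrt{(\rho-\mu)(\mu'-\rho)}}=\frac\pi2.\qquad\square$$

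We also need an elementary Łojasiewicz inequality. Let $\Phi$ be a quadratic function on a polyhedron with $k$ inequalities, and put $q=\|\Pi_S\nabla\Phi\|$. Consider the affine subspace defined by an active set $S$. If $\Phi$ has no critical point on it, then $q$ is bounded away from zero there. Otherwise $\Phi$ has a single critical value $\Phi_S$ on it, and $|\Phi-\Phi_S|\le Cq^2$. Hence there is a set $\mathcal V$ of at most $2^k$ numbers such that

$$\min\big(1,\operatorname{dist}(\Phi,\mathcal V)\big)\le Cq^2.\tag{8}$$

For a quadratic form on a cone we have simply $|\Phi|\le Cq^2$.

A function is called *subexponential* if it is $O(e^{\delta t})$ for every $\delta>0$.

**Lemma 5.** *Let $p(t)=\sum_jp_jt^j$ be a vector polynomial of degree at most $d$, and let $\omega>0$. Suppose that $\xi$ is subexponential and is driven by $-H\xi+p(t)+O(e^{-\omega t})$ on a half-line. Then either $t^{-d-1}\xi$ has a nonzero limit, or $t^{-d}\xi$ converges. In the second case the convergence is exponentially fast if $d=0$.*

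*Proof.* We use two facts. First, if $\zeta$ is driven by $-\nabla\Phi(\zeta)+b$, then (4) gives

$$\dot\Phi\le-\tfrac12q^2+\tfrac12\|b\|^2,\qquad\big|\|\dot\zeta\|-q\big|\le\|b\|.\tag{9}$$

Second, if $\phi$ is subexponential and $\dot\phi\le a\phi+\beta(t)$ with $a>0$, then

$$\phi(t)\ge-\int_t^\infty e^{-a(\tau-t)}\beta(\tau)\,d\tau.\tag{10}$$

If moreover $\dot\phi\le-a|\phi|+\beta$, Gronwall's inequality supplies a corresponding upper bound. In that case $\phi=O(t^j)$ if $\beta=O(t^j)$, and $\phi$ decays exponentially if $\beta$ does.

Applying these facts to $\Phi=\frac12\xi^TH\xi$ gives $\xi^TH\xi=O(t^{2d})$. Integrating (9), we get $\int^tq^2=O(t^{2d+1})$, and so $\xi=O(t^{d+1})$.

It now suffices to prove the following claim, and to use it first with $\ell=d+1$ and then, if the limit is zero, with $\ell=d$:

*If $\ell\ge d$ is an integer and $\zeta=t^{-\ell}\xi$ is $o(t)$, then $\zeta$ converges, exponentially fast when $\ell=0$.*

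Put $\Phi(\zeta)=\frac12\zeta^TH\zeta-p_\ell^T\zeta$. Then $\zeta$ is driven by $-\nabla\Phi+b$, where $b=O((1+\|\zeta\|)/t)$ tends to zero. By (8) and (9), for each $\delta>0$ and all large $t$, the derivative $\dot\Phi$ is below a negative constant whenever $\operatorname{dist}(\Phi,\mathcal V)\ge\delta$. Thus $\Phi$ either converges to an element of $\mathcal V$ or eventually decreases at least linearly.

The second alternative is impossible, because $\Phi=O(1)-p_\ell^T\zeta=o(t)$. After subtracting a constant we may therefore assume that $\Phi\to0$ and $|\Phi|\le Cq^2$.

If $\ell=0$, then $b$ decays exponentially. So do $\Phi$ and, by (9), $\int_t^{t+1}q^2$. Hence $\zeta$ converges exponentially fast.

Let $\ell\ge1$, and define

$$\Psi=\frac\ell2\Big\|\zeta-\frac{p_{\ell-1}}\ell\Big\|^2,\qquad\mathcal W=t\Phi+\Psi,\qquad\Delta=t\|\dot\zeta\|^2.$$

Then $\dot\zeta=-\Pi_S(\nabla\Phi+\nabla\Psi/t)+O(t^{-2})$. It follows that

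$$\dot{\mathcal W}=\Phi-\Delta+O(\|\dot\zeta\|/t),\qquad|\Phi|\le Cq^2\le C\big(\Delta/t+(1+\Psi)/t^2\big).$$

For large $t$ these relations give

$$0\le\Psi\le2\mathcal W+C\Delta+1,\qquad\dot{\mathcal W}\le-\tfrac12\Delta+C\,\frac{1+\max(\mathcal W,0)}{t^2}.\tag{11}$$

The second inequality shows that $\mathcal W$ is bounded above. Combining the two then gives $\dot{\mathcal W}\le a\mathcal W+C$ for some $a>0$, so $\mathcal W$ is bounded below by (10). Therefore $\int^\infty\Delta<\infty$. By the first inequality in (11), $\zeta$ has a finite accumulation point $\bar\zeta$.

For large $t$, every eigenvalue of every $H_S+\ell/t$ has modulus at least $1/t$. Hence

$$t\|\dot\zeta\|\ge\|\zeta-\zeta_S(t)\|-O(1/t),\qquad\zeta_S(t)=(H_S+\ell/t)^{-1}\Pi_S(p_\ell+p_{\ell-1}/t).$$

Each $\zeta_S$ is a rational function of $t$, so it converges or tends to infinity.

Suppose that $\zeta$ does not converge to $\bar\zeta$. Then it crosses infinitely often a closed spherical shell around $\bar\zeta$ that contains no limit of any $\zeta_S$. In this shell $\Delta\ge\|\dot\zeta\|/C$ for large $t$, which contradicts $\int^\infty\Delta<\infty$. □

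## 4. Bounds on the number of arcs

### 4.1. The derivatives of the constraints

Fix a type $(E,I)$ with $I\ne\emptyset$. Let $M=\{x:c(x)=0,\ s_E(x)=0\}$, and let $\bar x\in M$ satisfy $s_I(\bar x)=0$. If the constraints are not affine, we also require $\bar x\in\Omega$.

By A.2, $M$ is an analytic manifold near $\bar x$. Let $F_M(x)$ and $a_i(x)$ be the projections of $F(x)$ and $\nabla s_i(x)$ onto its tangent space. Let $A(x)$ have rows $a_i(x)^T$, $i\in I$, and put $\bar A=A(\bar x)$. A row of $\bar A$ can vanish only in the affine case. That $s_i$ is then constant on $M$ and there are no rounds, so we exclude this case.

On an interval of type $(E,I)$, equation (2) becomes

$$\dot x=F_M(x)+u,\qquad u=A(x)^T\nu.$$

Let $\mathcal L$ denote the Lie derivative along $F_M$, and define

$$h_0=s_I,\qquad h_{j+1}=\mathcal Lh_j,\qquad G_j=(h_0,\dots,h_j).$$

In particular $h_1=AF_M$. Since $u^T\dot x=0$, we have $\|u\|^2=-u^TF_M$. Thus $\|u\|$ is at most the norm of the projection of $F_M$ onto the row space of $A$. Near $\bar x$ this gives

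$$\|u\|\le C\|h_1\|,\qquad\text{and in the nonaffine case also}\quad\|\nu\|\le C\|h_1\|.\tag{12}$$

The ring $\mathcal O$ of analytic germs on $M$ at $\bar x$ is Noetherian. Hence there is $r\ge1$ such that the components of $h_{r+1}$ belong to the ideal $\mathcal J$ generated by those of $G:=G_r$. It follows that $\mathcal L\mathcal J\subset\mathcal J$, and that $\|h_{r+1}\|\le C\|G\|$ near $\bar x$.

Along the trajectory, $\dot h_j=h_{j+1}+Dh_j\,u$. From (12) we obtain, for $1\le j<r$,

$$\|\dot h_0\|\le C\|h_1\|,\qquad\|\dot G_j-(0,\dots,0,h_{j+1})\|\le C\|G_j\|,\qquad\|\dot G\|\le C\|G\|.\tag{13}$$

**Lemma 6.** *There are a neighborhood $U$ of $\bar x$ in $M$ and constants $\eta_*>0$ and $R$ with the following property. An interval $T$ of type $(E,I)$ on which a trajectory remains in $U$ has at most $R$ rounds, provided that either*

*(a) $T$ has duration at most one, or*

*(b) $G$ is $\eta_*$-aligned on $T$.*

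*If $c$, $s$ and $F$ are affine, we may take $U=M$ and $r=n$. If in addition their coefficients are rational, of total bit size $L$, then $R$ and $1/\eta_*$ are at most $2^{\mathrm{poly}(L)}$.*

*Proof. Step 1.* We find $\eta_1>0$ such that an interval of any duration on which $G_1=(h_0,h_1)$ is $\eta_1$-aligned has a bounded number of rounds. Let $(e_0,e_1)$ be the axis, and take $\eta_1\le1/(4\sqrt m)$.

Suppose that $\|e_0\|\ge1/2$. Then $\|h_0\|\ge\|G_1\|/4$, so $\|\dot h_0\|\le C\|h_0\|$. Thus $h_0$ vanishes identically or nowhere. In the latter case, the constraint that corresponds to a component of $e_0$ of largest modulus is never active. In both cases there are no rounds.

Otherwise $\|e_1\|\ge1/2$, and $h_1$ is $4\eta_1$-aligned. Let $W$ be the row space of $\bar A$, and put $w=\bar A^+h_0$, where $\bar A^+$ is the pseudoinverse. In both cases of A.2, $h_0$ and $h_1$ lie in the range of $\bar A$. Hence $\bar Aw=s_I$. The curve $w$ lies in the cone $\{w\in W:\bar Aw\ge0\}$, and it is driven by

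$$g=\bar A^+h_1+\bar A^+\big(A(x)A(x)^T-\bar A\bar A^T\big)\nu.$$

Let $\eta_0$ be given by Lemma 3 for this cone, with the rows of $\bar A$ normalized. The second term of $g$ vanishes in the affine case. In the other case, by (12), its norm is at most $\frac14\eta_0\|\bar A^+h_1\|$ if $U$ is small enough. For $\eta_1\le\eta_0/C$, Lemma 2(a) shows that $g$ is $\eta_0$-aligned. Lemma 3 now bounds the number of rounds.

*Step 2.* Assume (a). We show, for $j=r,\dots,1$ and each $\eta\in(0,1)$, that $T$ splits into a bounded number $N_j(\eta)$ of intervals on which $G_j$ is $\eta$-aligned. By (13) and Lemma 2(c), $N_r(\eta)\le C/\eta$.

Let $1\le j<r$ and $\eta'=\eta/C_1$, where $C_1$ is a large constant. Consider an interval on which $G_{j+1}=(G_j,h_{j+1})$ is $\eta'$-aligned. By Lemma 2(b), one of the following holds throughout this interval.

- $\|G_j\|\ge\eta'\|G_{j+1}\|$. Then (13) gives $\|\dot G_j\|\le(C/\eta')\|G_j\|$. By Lemma 2(c), $C/(\eta\eta')$ parts suffice.
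- $\|G_j\|\le3\eta'\|G_{j+1}\|$. Then $\|h_{j+1}\|\ge\frac12\|G_{j+1}\|$, and $h_{j+1}$ is $C\eta'$-aligned. By (13) and Lemma 2(a), $\dot G_j$ is also $C\eta'$-aligned. Lemma 2(d) gives at most $C/\eta'$ parts on which $G_j$ is $5C\eta'$-aligned. Here $C$ does not depend on $C_1$, so we may choose $C_1$ to ensure that $C\eta'\le\eta/5$.

Therefore $N_j(\eta)\le C\eta^{-2}N_{j+1}(\eta/C_1)$. We conclude by applying Step 1 to each of the $N_1(\eta_1)$ parts.

*Step 3.* Assume (b). By Step 2 we may suppose that $T$ has duration greater than one. If $G\equiv0$ there are no rounds, so we may suppose that $G$ never vanishes. Let $(e_0,\dots,e_r)$ be its axis, and put $\alpha_j=\|(e_0,\dots,e_j)\|$.

By (13) there is a subinterval of duration $1/C$ on which $\|G\|$ varies by at most a factor of two. Integrating $\dot h_j=h_{j+1}+O(\|G_j\|)$ over it gives

$$\|e_{j+1}\|\le C(\alpha_j+\eta_*),\qquad1\le j<r.$$

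Thus $1=\alpha_r\le C^r(\alpha_1+\eta_*)$. For $\eta_*=\eta_1/(4C^r)$ we obtain $\alpha_1\ge1/(2C^r)$. By Lemma 2(b), $G_1$ is $\eta_1$-aligned on all of $T$, and Step 1 applies.

*Step 4.* Suppose that $c$, $s$ and $F$ are affine, and let $-H$ be the linear part of $F_M$ on the tangent space of $M$. Then

$$h_j(x)=\bar A(-H)^{j-1}F_M(x),\qquad j\ge1.\tag{14}$$

By the Cayley–Hamilton theorem we may take $r=n$, and (12) and (13) hold on all of $M$.

For rational data, all the matrices involved are rational and have bit size polynomial in $L$. Their norms, the reciprocals of their nonzero singular values, the coefficients of their characteristic polynomials and their Hoffman constants are at most $2^{\mathrm{poly}(L)}$, by the usual determinant estimates [21]. The bounds in Lemma 3 and in Steps 1 to 3 are products of polynomially many such factors. □

### 4.2. Bounded time intervals

**Theorem 1.** *Assume A.1 and A.2, and let $X\subset\Omega$ be compact. There is a number $N$ such that every trajectory of (2) that remains in $X$ on $[0,\tau]$ has at most $N(1+\tau)$ arcs on that interval.*

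*Proof.* It is enough to consider $\tau\le1$. Fix a type $(E,I)$ with $I\neq\emptyset$. A point of $X\cap M$ at which $s_I\ne0$ has a neighborhood in which no round can take place. A point at which $s_I=0$ has a neighborhood given by Lemma 6. Finitely many of these neighborhoods cover $X\cap M$.

By (3), the speed is at most $\max_X\|F\|$. Using a Lebesgue number of the cover, we split any interval of type $(E,I)$ into a bounded number of parts, on each of which the trajectory stays in one neighborhood. Lemma 6(a) then bounds the number of rounds. There are finitely many types, and Lemma 1 completes the proof. □

### 4.3. Convergent curves

From now on $F=-\nabla f$.

**Theorem 2.** *Assume A.1 and A.2. Let a steepest descent curve, defined on $[0,\infty)$, converge to $x^*$. It has finitely many arcs on $[0,\infty)$ under any one of the following conditions.*

*(i) $\|x(t)-x^*\|=O(e^{-\omega t})$ for some $\omega>0$.*

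*(ii) $x^*$ is a KKT point at which the Hessian of the Lagrangian is positive definite on the critical cone.*

*(iii) $x^*$ is a KKT point with independent active gradients and strict complementarity.*

*Proof.* By Theorem 1, it suffices to show that the active set is eventually constant. Let $E$ contain the constraints that are eventually always active. Let $I$ contain those that are active at arbitrarily large times and also inactive at arbitrarily large times.

Suppose that $I\ne\emptyset$. Then every sufficiently late half-line has type $(E,I)$ and has infinitely many rounds. We use Section 4.1 with $\bar x=x^*$. By (13), $G$ does not vanish on such a half-line. We will prove that $G/\|G\|$ converges, which contradicts Lemma 6(b).

This is clear if $G(x^*)\ne0$, so assume that $G(x^*)=0$. Then $u\to0$ by (12), and the convergence of $x$ forces $F_M(x^*)=0$. Thus $x^*$ is a critical point of $f$ on $M$. The derivative of $F_M$ at $x^*$ is $-H$, where $H$ is the symmetric Hessian of $f|_M$. Since the multipliers of $I$ vanish, case (iii) cannot occur.

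*Case (ii) reduces to case (i).* Here $H$ is the Hessian of the Lagrangian, restricted to the tangent space of $M$. Put $v=x-x^*$. Every accumulation point of $v/\|v\|$ satisfies the linearized constraints. It is also tangent to $M$, and hence orthogonal to $\nabla f(x^*)$. It therefore lies in the critical cone.

If $i\in I$ is active at $x$, then $a_i(x)^Tv=O(\|v\|^2)$, and this product is zero in the affine case. By (12), $v^Tu=o(\|v\|^2)$. Extending $H$ by zero on the normal space, we obtain for large $t$

$$v^T\dot v=-v^THv+o(\|v\|^2)\le-\|v\|^2/C.$$

This gives (i), which we assume from now on.

*Generators of $\mathcal J$.* Let $\mathfrak m$ be the maximal ideal of $\mathcal O$, so that $\mathcal J\subset\mathfrak m$. The operator $\mathcal L$ preserves $\mathcal J$, $\mathfrak m\mathcal J$ and every $\mathfrak m^j$. Its eigenvalues on $\mathfrak m^j/\mathfrak m^{j+1}$ are sums of $j$ eigenvalues of $-H$, and so they are real.

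By the Artin–Rees lemma [1], $\mathcal J\cap\mathfrak m^j\subset\mathfrak m\mathcal J$ for large $j$. The finite-dimensional space $\mathcal J/\mathfrak m\mathcal J$ is thus a quotient of an invariant subspace of $\mathcal O/\mathfrak m^j$. Hence $\mathcal L$ has only real eigenvalues on it.

Let $V$ be the space of gradients on $M$, at $x^*$, of the elements of $\mathcal J$. It is invariant under $H$, and it contains the row space $W$ of $\bar A$. Choose a $V$-valued germ $z$, with components in $\mathcal J$, whose derivative at $x^*$ is the orthogonal projector onto $V$. We can take $\bar A^+h_0$ as its component in $W$, and then $\bar Az=s_I$ exactly.

Choose also a tuple $y$ of elements of $\mathcal J\cap\mathfrak m^2$ whose classes form a basis of the kernel of the gradient map $\mathcal J/\mathfrak m\mathcal J\to V$. This kernel is invariant under $\mathcal L$. By Nakayama's lemma [1], the components of $Z=(z,y)$ generate $\mathcal J$. Thus $G=B(x)Z$ for an analytic matrix $B$, and $\|Z\|\le C\|G\|$. It is now enough to prove that $Z/\|Z\|$ converges.

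*The asymptotic system.* Modulo $\mathfrak m\mathcal J$ we have $\mathcal Lz=-Hz+B_1y$ and $\mathcal Ly=B_2y$. Here $B_1$ and $B_2$ are constant, and $B_2$ has real eigenvalues. Using (12), (i) and $Dy(x^*)=0$, we obtain

$$\dot z=-Hz+B_1y+\bar A^T\nu+O(e^{-\omega t}\|Z\|),\qquad\dot y=B_2y+O(e^{-\omega t}\|Z\|).$$

By (13), $\alpha=\limsup_{t\to\infty}t^{-1}\log\|Z\|$ is finite. The function $(\xi,\hat y)=e^{-\alpha t}(z,y)$ is subexponential, and it does not decay exponentially.

We have $\dot{\hat y}=(B_2-\alpha)\hat y+O(e^{-\omega t/2})$. Decompose this equation into generalized eigenspaces. The components with a negative eigenvalue decay exponentially. So do those with a positive eigenvalue, as is seen by integrating backwards from infinity. The component with eigenvalue zero is a polynomial plus an exponentially decaying term.

Hence $\hat y=P(t)+O(e^{-\omega't})$ for a polynomial $P$ and some $\omega'\in(0,\omega/2]$. The curve $\xi$ lies in the cone $\{\xi\in V:\bar A\xi\ge0\}$, and it is driven by

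$$-(H+\alpha)\xi+B_1P(t)+O(e^{-\omega't}).$$

Apply Lemma 5 with $d=\deg P$, taking $d=0$ if $P=0$. Either $t^{-d-1}(\xi,\hat y)$ has a nonzero limit, or $t^{-d}(\xi,\hat y)$ converges. The latter limit is nonzero if $P\ne0$. It is also nonzero if $P=0$, since otherwise $(\xi,\hat y)$ would decay exponentially. In all cases $Z/\|Z\|$ converges. □

### 4.4. Quadratic programs

**Theorem 3.** *Let $f$ be any quadratic function, let $c$ and $s$ be affine, and let $\Omega$ be bounded. There is a number $N$ such that every steepest descent curve has at most $N$ arcs on $[0,\infty)$. If the coefficients of $f$, $c$ and $s$ are rational, of total bit size $L$, then $N\le2^{\mathrm{poly}(L)}$ for a universal polynomial. The starting point may be any real point of $\Omega$.*

*Proof.* By (3), $\dot f=-q^2$ and $\|\dot x\|=q$, where $q=\|\Pi_S\nabla f\|$. From (8), the length of the curve is at most

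$$\sqrt C\int_{\min_\Omega f}^{\max_\Omega f}\frac{d\phi}{\sqrt{\min(1,\operatorname{dist}(\phi,\mathcal V))}}\le\sqrt C\,\big(\max_\Omega f-\min_\Omega f+2^{m+2}\big)=:\ell.$$

Consider an interval of type $(E,I)$ with $I\ne\emptyset$, of any duration. We bound its number of rounds in three cases.

*The map $s_I$ has no zero on $M$.* Then $\|s_I\|_\infty\ge1/C$ on $M$. The constraint with the largest value at the start of a round must vanish during that round. The curve thus travels a distance of at least $1/C$ in each round, and there are at most $C\ell$ rounds.

In the other two cases Lemma 6 applies with $U=M$ and $r=n$, and $G$ is affine. If $G/\|G\|$ has length at most $\ell'$, then the interval splits into at most $1+\ell'/\eta_*$ parts on which $G$ is $\eta_*$-aligned. By Lemma 6(b), it therefore suffices to bound $\ell'$.

*The map $s_I$ has a zero on $M$, but $G$ has none.* Then $\|G\|\ge1/C$ on $M$, and we may take $\ell'=C\ell$.

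*We have $G(\bar x)=0$ for some $\bar x\in M$.* Within the tangent space of $M$, let

$$\mathcal N=\{v:\bar AH^jv=0\ \text{for all }j\ge0\},$$

and let $V$ be its orthogonal complement. Since $H$ is symmetric, both subspaces are invariant under $H$. The rows of $\bar A$ lie in $V$. By (14) and the Cayley–Hamilton theorem, $\mathcal N$ is the kernel of the linear part of $G$, and $F_M(\bar x)\in\mathcal N$.

Let $z$ be the projection of $x-\bar x$ onto $V$. Then $\bar Az=s_I$ and $\dot z=-Hz+\bar A^T\nu$. If $z\equiv0$ there are no rounds. Otherwise Lemma 4 bounds the length of $z/\|z\|$ by $2^{m-1}\pi n$. As $G$ is an injective linear function of $z$, we may take $\ell'=2^mnC$.

We have obtained a bound $R$ on the number of rounds that depends neither on the curve nor on the interval. By Lemma 1, the curve has at most $(4R+3)^m$ arcs on every $[0,\tau]$, and hence on $[0,\infty)$.

Suppose finally that the data are rational. Besides the constants of Lemma 6, we have used only the range of $f$ on $\Omega$, nonzero singular values of rational matrices, and nonzero distances from the origin to rational affine subspaces. All these objects have polynomial bit size. The resulting constants are at most $2^{\mathrm{poly}(L)}$, and so are $R$ and $(4R+3)^m$. □

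A bounded curve in an unbounded polyhedron also has finitely many arcs, since we can add a box that it never touches.

## 5. Consequences and examples

### 5.1. The exact curve of a quadratic program

In the setting of Theorem 3 there is exactly one steepest descent curve $x(t;x_0)$ from each $x_0\in\Omega$, see [3]. It converges, because its length is finite. On an arc that starts at time $t_0$ and has active set $S$, equation (3) gives

$$x(t)=x(t_0)-\int_0^{t-t_0}\exp\big(-\tau\,\Pi_S\nabla^2f\,\Pi_S\big)\,d\tau\ \Pi_S\nabla f(x(t_0)).\tag{15}$$

This is the curve of [17, eq. (27)], with the current face as the search subspace. A bounded number of such curves therefore reproduces the whole steepest descent curve exactly.

Let $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Wilkie [26] proved that this structure is o-minimal. In particular, the members of a definable family of sets have a uniformly bounded number of connected components. Macintyre and Wilkie [16] proved that its first-order theory is decidable if Schanuel's conjecture is true.

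**Corollary 1.** *Consider a quadratic function on a polytope.*

*(a) The flow $(t,x_0)\mapsto x(t;x_0)$ and its limit as $t\to\infty$ are definable in $\mathbb R_{\exp}$.*

*(b) Let $Y$ be semialgebraic. The starting points whose curves converge to a point of $Y$ form a set with finitely many connected components. The times that a curve spends in $Y$ form a number of intervals that is bounded independently of $x_0$.*

*(c) If Schanuel's conjecture is true, there is an algorithm that decides, from rational data and a rational $x_0$, whether the curve converges to a local minimizer. The same holds for convergence to a global minimizer or to a given rational point.*

*Proof.* The relation $y=x(t;x_0)$ holds exactly when there are active sets and breakpoints for at most $N$ curves (15) with the following property: their concatenation joins $x_0$ to $y$ in time $t$, stays in $\Omega$, and satisfies (2) between the breakpoints. Necessity follows from Theorem 3, and sufficiency from uniqueness.

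After diagonalizing the finitely many matrices in (15), this condition is a first-order formula of $\mathbb R_{\exp}$. That proves (a), and (b) follows from o-minimality.

For rational data, the eigenvalues and spectral projectors are algebraic and the bound $N$ is computable. The formula can then be constructed effectively. The target sets in (c) are semialgebraic, so [16] applies. □

### 5.2. The role of the assumptions

Theorem 1 is false for $C^\infty$ data. Take $\Omega=\{x_2\ge0\}$ and

$$f=-x_1+x_2\phi(x_1),\qquad\phi(x_1)=e^{-1/x_1^2}\sin(1/x_1),$$

and start at the origin. For small $t$ we have $1/2\le\dot x_1\le2$. The constraint is inactive when $\phi<0$. It becomes active again in each positive lobe of $\phi$, because the area of that lobe is more than four times the total area of the earlier ones. So every interval $[0,\tau]$ contains infinitely many arcs.

Theorem 3 is false for affine fields that are not gradients. Take $F=(-x_2,x_1,x_1)$ on $[-2,2]^2\times[0,3]$. The trajectory $(\cos t,\sin t,1+\sin t)$ touches the face $x_3=0$ once in every period.

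Finally, the bound of Theorem 3 cannot be made polynomial, since exponentially many arcs already occur for linear objectives [18].

## 6. Conclusions

For analytic problems that satisfy A.2, the active set of a steepest descent curve changes only finitely often on a compact time interval. It is eventually constant when the limit satisfies the second-order sufficient conditions, even if some multipliers vanish. For a quadratic program on a polytope, the closed-form curve of [17], restarted at each change of face, gives the exact curve after at most $2^{\mathrm{poly}(L)}$ restarts. Negative curvature and degeneracy do not affect the form of this bound.

Two questions are left open. We do not know whether the bound in Theorem 3 can be made to depend on $n$ and $m$ alone, as it does for linear programs. Nor do we know whether Theorem 2 holds for every convergent curve. This would require control of the sign of an analytic multiplier along a slowly convergent gradient trajectory, which is the subject of the non-oscillation conjecture discussed in [15].

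## References

1. Atiyah, M.F., Macdonald, I.G.: *Introduction to Commutative Algebra*. Addison-Wesley, Reading, 1969
2. Behrman, W.: An efficient gradient flow method for unconstrained optimization. Ph.D. Thesis, Stanford University, 1998
3. Brezis, H.: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973
4. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. arXiv:2001.02968 (2020)
5. Burago, D., Ferleger, S., Kononenko, A.: Uniform estimates on the number of collisions in semi-dispersing billiards. Ann. of Math. **147**, 695–708 (1998)
6. Burke, J.V., Moré, J.J.: Exposing constraints. SIAM J. Optim. **4**, 573–595 (1994)
7. Calamai, P.H., Moré, J.J.: Projected gradient methods for linearly constrained problems. Math. Program. **39**, 93–116 (1987)
8. Camlibel, M.K., Pang, J.-S., Shen, J.: Conewise linear systems: non-Zenoness and observability. SIAM J. Control Optim. **45**, 1769–1800 (2006)
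9. Camlibel, M.K., Schumacher, J.M.: On the Zeno behavior of linear complementarity systems. In: Proc. 40th IEEE Conference on Decision and Control, 2001
10. Courant, R.: Variational methods for the solution of problems of equilibrium and vibrations. Bull. Amer. Math. Soc. **49**, 1–23 (1943)
11. Dupuis, P., Nagurney, A.: Dynamical systems and variational inequalities. Ann. Oper. Res. **44**, 9–42 (1993)
12. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. arXiv:2011.01929 (2020)
13. Heemels, W.P.M.H., Schumacher, J.M., Weiland, S.: Projected dynamical systems in a complementarity formalism. Oper. Res. Lett. **27**, 83–91 (2000)
14. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
15. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. of Math. **152**, 763–792 (2000)
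16. Macintyre, A., Wilkie, A.J.: On the decidability of the real exponential field. In: P. Odifreddi (ed.), *Kreiseliana*, pp. 441–467. A K Peters, Wellesley, 1996
17. Moguerza, J.M., Prieto, F.J.: Combining search directions using gradient flows. Math. Program. **96**, 529–559 (2003)
18. Morin, T.L., Prabhu, N., Zhang, Z.: Complexity of the gravitational method for linear programming. J. Optim. Theory Appl. **108**, 633–658 (2001)
19. Novikov, D., Yakovenko, S.: Trajectories of polynomial vector fields and ascending chains of polynomial ideals. Ann. Inst. Fourier **49**, 563–609 (1999)
20. van der Schaft, A.J., Schumacher, J.M.: Complementarity modeling of hybrid systems. IEEE Trans. Automat. Control **43**, 483–490 (1998)
21. Schrijver, A.: *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986
22. Shen, J.: Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. SIAM J. Optim. **24**, 2023–2056 (2014)
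23. Shen, J., Pang, J.-S.: Linear complementarity systems: Zeno states. SIAM J. Control Optim. **44**, 1040–1066 (2005)
24. Sussmann, H.J.: Bounds on the number of switchings for trajectories of piecewise analytic vector fields. J. Differential Equations **43**, 399–418 (1982)
25. Weiss, G.S.: A homogeneity improvement approach to the obstacle problem. Invent. Math. **138**, 23–50 (1999)
26. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. **9**, 1051–1094 (1996)
27. Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Develop. **16**, 407–411 (1972)
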